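# Bayesian nonparametric PCA in growing dimension: the limit law of the number of components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian nonparametric principal component analysis (BNP-PCA) selects the number $K$ of components through an Indian buffet process with parameter $\alpha$. Elvira, Chainais and Dobigeon showed that, for fixed $\alpha$ and fixed ambient dimension $D$, the posterior of $K$ concentrates on no value below $D$. This paper identifies that posterior. For $N$ Gaussian observations with $r$ true components, unknown noise variance and any $D=o(N)$, the excess $K-r$ is close in total variation to a Poisson variable conditioned on $K\le D$. The Poisson mean is $\alpha\{\beta\log N+(1-\beta)\log D\}$, with an explicit constant $\beta$. In particular, the probability of the full dimension has a sharp transition at $D=\alpha\beta\log N$. We also show that marginalizing $\alpha$ does not restore consistency. With the default priors, the marginal maximum a posteriori estimator overestimates every $r\ge3$, and it overestimates $r=2$ once $D\ge N^{0.21}$. Finally, we determine how fast $\alpha$ must decrease for the posterior to be consistent.

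## 1 Introduction

Principal component analysis (PCA) summarizes a dataset by a few orthogonal directions, whose number has to be chosen from the data. The probabilistic formulation of Tipping and Bishop (1999) turns this choice into a model selection problem. Elvira, Chainais and Dobigeon (2017), hereafter ECD, proposed a nonparametric solution called BNP-PCA. An Indian buffet process (IBP) decides which of the $N$ observations use which directions of a random orthonormal basis of $\mathbb R^D$. The number $K$ of directions in use then has a posterior distribution.

The main theorem of ECD states that, for fixed $D$ and a fixed IBP parameter $\alpha$,

$$
\limsup_{N\to\infty}\mathrm P[K=k\mid Y,\alpha]<1\quad(k<D),\qquad
\limsup_{N\to\infty}\mathrm P[K=D\mid Y,\alpha]>0. \tag{1}
$$

Their second theorem adds that the posterior probability of $K=0$ vanishes for white noise of known variance. These statements do not locate the posterior mass. ECD also suggested, from simulations, that marginalizing $\alpha$ makes the maximum a posteriori (MAP) estimator of $K$ consistent. They left this question open.

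Most related work concerns Dirichlet process mixtures. The argument behind (1) goes back to Miller and Harrison (2013, 2014). Ascolani et al. (2023) proved that a prior on the concentration parameter restores consistency for certain kernels. The closest result we know is due to Ascolani (2026). For location mixtures in fixed dimension and a large enough concentration parameter, the posterior number of clusters lies between two multiples of $\log N$. His explanation, that components too light to be detected are governed by the prior, also underlies our analysis.

For factor models, Ohn and Kim (2022) obtained consistency in high dimension with a strongly penalizing IBP prior. That prior acts on the loadings, whereas in BNP-PCA it acts on the scores. Drton et al. (2026) derived marginal likelihood asymptotics for parametric probabilistic PCA in fixed dimension.

This paper replaces (1) by a limit law in total variation, under the Gaussian data model of the experiments of ECD. The law holds for every $\alpha$, has exact constants, and covers every sequence $D=o(N)$. For fixed $D$, the two probabilities in (1) tend to $0$ and $1$. When $D$ grows, the second assertion of (1) holds only below a sharp logarithmic threshold, and the number of spurious components increases with $\log D$. We know of no earlier result that identifies this dependence on the dimension.

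The proof rests on a detection boundary. Consider a component of unknown direction that multiplies the variance of a fraction $\pi$ of the observations by $1/u$. Up to logarithmic factors, it becomes detectable at

$$
\pi^\star(u)=(D/N)^{\max(1/2,\,1-u)}. \tag{2}
$$

For a known direction, where $1/N$ replaces $D/N$, this exponent is due to Cai et al. (2011). Our lower bound uses the conditioned second moment method, as in Banks et al. (2018) and Perry et al. (2018). We pass to the posterior by combining a test with a lower bound on the marginal likelihood, following Ghosal et al. (2000). The main difficulty is to lose only a constant factor in this step, uniformly in $D$.

Section 2 collects the tools and Section 3 describes the model. Section 4 states the results and Section 5 concludes. The proofs are in the appendices, and Table 1 lists the main symbols.

| Symbol | Description |
|---|---|
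| $N$, $D$ | number and dimension of the observations |
| $K$, $r$ | number of active and of true components |
| $L$, $H$ | $\log N$ and $\sum_{n\le N}1/n$ |
| $\mathcal P(x)$ | Poisson distribution with mean $x$ |
| $\mathcal O_D$ | orthogonal group |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_1$ | operator, Frobenius and $L^1$ norms |

*Table 1. Main notation.*

## 2 Preliminaries

### 2.1 The Indian buffet process

List the rows of an IBP matrix (Griffiths and Ghahramani 2011) in uniformly random order. A $K\times N$ binary matrix $Z$ with row sums $m_k\ge1$ then has probability

$$
\frac{\alpha^Ke^{-\alpha H}}{K!}\prod_{k=1}^K\frac{(N-m_k)!\,(m_k-1)!}{N!}
=\frac{\alpha^Ke^{-\alpha H}}{K!}\prod_{k=1}^K\int_0^1\pi^{m_k}(1-\pi)^{N-m_k}\frac{d\pi}{\pi}. \tag{3}
$$

### 2.2 Concentration inequalities

For probability measures $F,F'$ on $\mathbb R^D$, let $d_S(F,F')$ be the supremum of $|\sqrt{F(S)}-\sqrt{F'(S)}|$ over the sets $S=\{y:|p^\top y|>t\}$. On these sets, $|F(S)-F'(S)|\le2d_S(F,F')$.

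**(F1)** The empirical measure $\widehat F$ of $N>D$ independent draws from $F$ satisfies

$$
\mathrm P[d_S(\widehat F,F)>\epsilon]\le8\Big(\frac{2eN}{D+1}\Big)^{2(D+1)}e^{-N\epsilon^2/4}.
$$

This is the relative Vapnik–Chervonenkis inequality (Boucheron et al. 2005, Theorem 5.1), with Sauer's bound for unions of two half-spaces.

**(F2)** Let $x,x'\in\mathbb R^n$ be independent, with independent centered entries of bounded sub-Gaussian norm. Let the matrix $Q$ and the vector $b$ be deterministic with bounded norms. Then $b^\top x$, $n^{-1/2}x^\top Qx'$ and $n^{-1/2}(x^\top Qx-\mathrm E\,x^\top Qx)$ have moments of each order bounded independently of $n$. This follows from the Hoeffding and Hanson–Wright inequalities.

**(F3)** A 1-Lipschitz function of a standard Gaussian vector is within $O_P(1)$ of its median, uniformly in the dimension. If $D=o(n)$ and $\|\Sigma\|$ is bounded, the sample covariance of $n$ draws from $\mathcal N(0,\Sigma)$ is $\Sigma+o_P(1)$ in operator norm.

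See Vershynin (2018) for (F2) and (F3).

## 3 The BNP-PCA model

### 3.1 Latent factor model and prior distributions

ECD model the columns of $Y=[y_1,\dots,y_N]$ as

$$
y_n=P(z_n\odot x_n)+e_n,\qquad e_n\sim\mathcal N(0,\sigma^2I_D),\qquad x_{k,n}\sim\mathcal N(0,\delta_k^2\sigma^2).
$$

The basis $P$ is uniform on $\mathcal O_D$ and the noise variance has the Jeffreys prior $d\sigma^2/\sigma^2$. The matrix $Z$ has weight (3) if $K\le D$ and weight zero otherwise. It is completed to $D$ rows by zeros.

The scales $\delta_k^2$ have independent shifted inverse gamma priors. Equivalently, $u_k=1/(1+\delta_k^2)$ has the law

$$
G(du)\propto u^{a_\delta-1}e^{-b_\delta u}\,du\quad\text{on }(0,1),\qquad a_\delta,b_\delta>0.
$$

The parameter $\alpha$ is either given or assigned the prior $\alpha^{a_\alpha-1}e^{-b_\alpha\alpha}d\alpha$, with $a_\alpha,b_\alpha\ge0$. ECD take $a_\alpha=b_\alpha=0$. When $a_\alpha=0$, the value $K=0$ receives infinite weight, so we restrict the posterior to $K\ge1$.

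Throughout, the observations are independent and not empirically centered, with

$$
y_n\sim\mathcal N(0,\sigma_0^2\,O\Sigma_0O^\top),\qquad
\Sigma_0=\mathrm{diag}(\lambda_1,\dots,\lambda_r,1,\dots,1),\qquad r<D=o(N). \tag{4}
$$

The integer $r\ge0$ and the values $\lambda_1\ge\dots\ge\lambda_r>1$ are fixed. The dimension $D$, the scale $\sigma_0$ and the matrix $O\in\mathcal O_D$ may depend on $N$.

### 3.2 Marginalized posterior distribution

Call $(\pi,u)\in(0,1]\times(0,1)$ a *mark*. A row with this mark is generated in two steps:

1. Draw $z\in\{0,1\}^N$ with independent Bernoulli$(\pi)$ entries, conditioned on $z\ne0$.
2. Draw independent centered Gaussian entries, of variance $1/u$ where $z_n=1$ and variance $1$ elsewhere.

Define the measure

$$
\mu(d\pi,du)=\frac{1-(1-\pi)^N}{\pi}\,d\pi\,G(du),
$$

whose total mass is $H$.

For a list $\xi$ of $k\le D$ marks, let $\mathrm P_\xi$ be the law of a $D\times N$ matrix $X$ with independent rows. The first $k$ rows have these marks and the others are standard Gaussian. Let $q_\xi$ be the density of $PX/\|X\|_F$ on the unit sphere, where $P$ is independent and uniform on $\mathcal O_D$.

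Given $\xi$, the model reads $Y=\sigma PX$. If $f$ is the density of $PX$, then

$$
\int_0^\infty\sigma^{-ND}f(Y/\sigma)\frac{d\sigma}{\sigma}
=\|Y\|_F^{-ND}\int_0^\infty t^{ND-1}f\Big(\frac{tY}{\|Y\|_F}\Big)dt
=\|Y\|_F^{-ND}q_\xi\Big(\frac{Y}{\|Y\|_F}\Big).
$$

This is the classical reduction by invariance (Berger et al. 1998). Together with (3), it shows that the posterior probability of $K=k$, for $k\le D$, is proportional to $\omega_kM_k(Y/\|Y\|_F)$. Here

$$
M_k=\frac{N^r}{k!}\int q_\xi\,\mu^k(d\xi),\qquad
\omega_k=\begin{cases}\alpha^k&\text{if $\alpha$ is given,}\\
\Gamma(k+a_\alpha)(H+b_\alpha)^{-k}&\text{if $\alpha$ is marginalized.}\end{cases} \tag{5}
$$

The common factor $N^r$ is only a normalization.

Write $q_0$ for $q_\xi$ at the true marks $(1,1/\lambda_k)_{k\le r}$. Each $M_k$ is rotation invariant. We may therefore rotate the data at random and assume that $Y/\|Y\|_F$ has density $q_0$.

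## 4 Estimators of the latent dimension: theoretical properties

The results involve two quantities:

$$
\beta=\int_0^1\min\big(u,\tfrac12\big)\,G(du),\qquad
\Lambda=\beta\log N+(1-\beta)\log D. \tag{6}
$$

Note that $\Lambda=\int\log(N\pi^\star(u))\,G(du)$. Up to a bounded term, this is the $\mu$-mass of the marks below the boundary (2).

### 4.1 Posterior distribution of the subspace dimension

**Theorem 1.** *Assume (4) and fix $\alpha>0$. The total variation distance between the posterior law of $K-r$ and the law $\mathcal P(\alpha\Lambda)$ conditioned on $\{0,\dots,D-r\}$ tends to zero in probability. Moreover, for every fixed $j\ge1$ such that $r+j\le D$,*

$$
\frac{\mathrm P[K=r+j\mid Y,\alpha]}{\mathrm P[K=r\mid Y,\alpha]}
=\frac{(\alpha\Lambda)^j}{j!}\left(1+O_P\Big(\frac{\log\log N}{\log N}\Big)\right). \tag{7}
$$

*Proof.* See Appendix C.

**Corollary 1.** *Under the same assumptions, the following limits hold in probability.*

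*(a) For every fixed $k<D$, $\mathrm P[K=k\mid Y,\alpha]\to0$.*

*(b) If $D/\log N\to\kappa\in[0,\infty]$, then*

$$
\mathrm P[K=D\mid Y,\alpha]\to\max\Big(0,\,1-\frac{\kappa}{\alpha\beta}\Big).
$$

*(c) If moreover $\kappa>\alpha\beta$, the posterior law of $(K-\alpha\Lambda)/\sqrt{\alpha\Lambda}$ converges weakly to $\mathcal N(0,1)$.*

*(d) If $D$ is fixed, then $\log N\cdot\mathrm P[K<D\mid Y,\alpha]\to(D-r)/(\alpha\beta)$.*

*Proof.* See Appendix C.

Thus BNP-PCA uses every available direction when $D=o(\log N)$. When $D=N^\gamma$ with $0<\gamma<1$, it retains a fraction $\beta+(1-\beta)\gamma$ of the roughly $\alpha\log N$ components proposed by the prior. A larger dimension makes the overestimation worse, because a rarely used direction is harder to rule out.

**Remark.** ECD state (1) without a model for the data. Some assumption is necessary for Corollary 1. For instance, take $D=1$ and $y_n=\pm1$. The posterior odds of $K=1$ against $K=0$ are

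$$
\alpha\sum_{m=1}^N\frac1m\int u^{m/2}\Big(1-\frac{(1-u)m}{N}\Big)^{-N/2}G(du).
$$

By strong concavity of the logarithm on $(0,1]$, the integrand is at most $\exp\{-m(1-m/N)(1-u)^2/4\}$. The integral is therefore $O(m^{-1/2})$ for $m\le N/2$, and at most $1$ otherwise. The odds stay bounded, so $\mathrm P[K=D\mid Y,\alpha]$ does not tend to $1$ for these data.

### 4.2 Selecting the number of components

We now marginalize $\alpha$. Let $\widehat K_{\mathrm{mMAP}}$ maximize $\mathrm P[K=k\mid Y]$.

**Theorem 2.** *Assume (4), $\nu=r+a_\alpha>0$ and $\log D/\log N\to\gamma\in[0,1]$. Put $\rho=\beta+(1-\beta)\gamma$.*

*(a) If $\gamma<1$, the total variation distance between the posterior law of $K-r$ and the law proportional to*

$$
\frac{\Gamma(\nu+j)}{j!}\rho^j,\qquad 0\le j\le D-r,
$$

*tends to zero in probability.*

*(b) If $\gamma=1$, then $\mathrm P[K\le k\mid Y]\to0$ in probability for every fixed $k$.*

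*(c) If $\gamma<1$ and $\nu\rho<1$, then $\widehat K_{\mathrm{mMAP}}=r$ with probability tending to one. If $\nu\rho>1$, then $\widehat K_{\mathrm{mMAP}}>r$ with probability tending to one.*

*Proof.* See Appendix D.

The marginal posterior is therefore never consistent. The default priors of ECD are $a_\delta=1$, $b_\delta=0.1$ and $a_\alpha=b_\alpha=0$. They give

$$
\beta=\frac{10(1-e^{-0.05})-e^{-0.1}/2}{1-e^{-0.1}}=0.3708\ldots
$$

With these priors, the marginal MAP estimator recovers $r=1$ for every $\gamma<1$. It recovers $r=2$ when $\gamma$ is below $(1/2-\beta)/(1-\beta)=0.2053\ldots$, and overestimates it when $\gamma$ is above this value. It overestimates every $r\ge3$, even in fixed dimension. Table 2 evaluates the limits for the three pairs $(D,r)$ in the consistency experiment of ECD.

| $(D,r)$ | limit of $\mathrm P[K=r\mid Y]$ | limit of $\widehat K_{\mathrm{mMAP}}$ |
|---|---|---|
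| $(16,4)$ | 0.157 | 5 |
| $(25,5)$ | 0.099 | 7 |
| $(36,6)$ | 0.062 | 8 |

*Table 2. Limits given by Theorem 2 under the default priors.*

The simulations of ECD suggest concentration at $r$ instead. They use $N\le5000$, and the printed update of $Z$ gives each active entry a factor $(1+\delta_k^2)^{-1}$, where the model gives $(1+\delta_k^2)^{-1/2}$. We have not rerun them. Our statements concern the exact posterior.

Consistency can be obtained by letting $\alpha$ decrease with $N$, a device studied for Dirichlet process mixtures by Ohn and Lin (2023). The required rate does not depend on $D$.

**Theorem 3.** *Assume (4), and let $\alpha_N\ge N^{-a}$ be deterministic, for some fixed $a>0$. Then $\mathrm P[K=r\mid Y,\alpha_N]\to1$ in probability if and only if $\alpha_N\log N\to0$.*

*Proof.* See Appendix D.

## 5 Conclusion

The posterior number of components in BNP-PCA behaves like the true number plus the number of prior components that the data cannot detect. The latter have intensity $\alpha\{\beta\log N+(1-\beta)\log D\}$. This formula gives the limits in the inconsistency theorem of ECD, the dimension at which the posterior stops filling the space, and the behaviour of the marginal MAP estimator. Any choice such as $\alpha_N=(\log N)^{-2}$ yields a consistent posterior throughout the range $D=o(N)$.

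We have not treated dimensions of order $N$ or larger, a growing number of true components, or the marginal MAP estimator in the critical case $\nu\rho=1$.

## Appendix A. Detection boundary for one component

In all appendices, $N$ is large. The positive constants $c,C$ may depend on $r$, the $\lambda_k$, the hyperparameters and the number $\varepsilon$ of Proposition 1. They never depend on $N$, $D$ or the marks.

### A.1 Hidden and visible marks

Put $u_0=L^{-\max(1,1/a_\delta)}$ and $U=[u_0,1-u_0]$, so that $G(U^c)=O(1/L)$. Let $w_0=C_0\log L$, where $C_0\ge96$ is large enough in terms of $a_\delta$. For $w\ge w_0$, define the *hidden* and the *visible* marks by

$$
\mathcal H_w=\{u\in U,\ 1/N\le\pi\le e^{-w}\pi^\star(u)\},\qquad
\mathcal V=\{u\in U,\ e^{w_0}\pi^\star(u)\le\pi\le1/2\}.
$$

For $1/N\le x\le1$, we have $\int_0^x\{1-(1-\pi)^N\}\,d\pi/\pi=\log(Nx)+O(1)$. The integral over any interval $[x,e^wx]$ is at most $w$, and the marks with $u\notin U$ have mass $O(1)$. Hence

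$$
\mu(\mathcal H_w)=\Lambda+O(w),\qquad\mu(\mathcal V^c)=\Lambda+O(\log L),\qquad\beta L\le\Lambda\le L. \tag{8}
$$

### A.2 Three lemmas

**Lemma 1.** *Let $w\ge w_0$, $(\pi,u)\in\mathcal H_w$ and $d\ge D/L^2$. Take a $d\times N$ matrix with independent rows, one with mark $(\pi,u)$ and the others standard Gaussian. Multiply it on the left by an independent uniform element of $\mathcal O_d$. The resulting law is within $L^1$ distance $Ce^{-w/16}$ of the standard Gaussian law.*

*Proof.* Dropping the condition $z\ne0$ produces a mixture of the Gaussian law and the law of interest, the latter with weight at least $1-e^{-1}$. It suffices to treat this unconditioned version.

Write $\mathrm E_0$ for the Gaussian expectation. Given the uniform direction $p$ of the marked row, the likelihood ratio is

$$
R_p=\prod_{n=1}^N\{1+\pi(\ell(p^\top y_n)-1)\},\qquad\ell(x)=\sqrt u\,e^{(1-u)x^2/2}.
$$

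Put $\eta=e^{-w/8}$. Since $\pi^\star(u)\le\sqrt{D/N}$, a large $C_0$ ensures that $\eta\le u_0^2$ and $N\pi^2u_0^{-2}\le\eta^2d$.

*Divergence for a known direction.* Let $s=(1-u_0/2)/\max(1/2,1-u)$, which lies in $[1+u_0/2,2]$. Then

$$
\mathrm E_0\ell^s=u^{s/2}\{1-s(1-u)\}^{-1/2}\le(2/u_0)^{1/2}.
$$

We have $(1+x)\log(1+x)-x\le|x|^s/(s-1)$ for $x\ge-1$. Indeed, the left side is at most $x^2$ for $|x|\le1$, and at most $x\log(1+x)$ for $x>1$. Since $N^{u_0}\le e$, it follows for large $C_0$ that

$$
\mathrm E_0[R_p\log R_p]\le\frac{N\pi^s\,\mathrm E_0|\ell-1|^s}{s-1}\le Cu_0^{-3/2}e^{-w}D\le\eta^4d. \tag{9}
$$

If $d\le\eta^{-2}$, Pinsker's inequality and averaging over $p$ finish the proof.

*Truncation.* Suppose $d>\eta^{-2}$, and put $\tau=du_0^2/16$, so that $\tau\ge\eta d/16\ge1/(16\eta)$. By (9), the bound $x\log x\ge-1$ and Markov's inequality,

$$
\mathrm E_0[R_p\mathbf 1\{R_p>e^\tau\}]\le(\eta^4d+1)/\tau\le32\eta.
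$$

So $\widetilde R=\int R_p\mathbf 1\{R_p\le e^\tau\}\,dp$ is within $L^1$ distance $32\eta$ of $\int R_p\,dp$.

*Second moment.* Let $t=p^\top p'$ for two independent uniform directions, and let $\theta=1/u-1\le1/u_0$. When $|t|\le u_0/2$, Gaussian integration gives

$$
\mathrm E_0[R_pR_{p'}]=\big[1+\pi^2\{(1-\theta^2t^2)^{-1/2}-1\}\big]^N\le e^{N\pi^2\theta^2t^2}\le e^{\eta^2dt^2}.
$$

For other values of $t$, the product of the two truncated ratios has mean at most $e^\tau$.

The variable $\sqrt d\,t$ is symmetric, and its even moments are at most those of a standard Gaussian. Therefore

$$
\mathrm E_0\widetilde R^2\le(1-2\eta^2)^{-1/2}+2e^{\tau-du_0^2/8}\le1+C\eta.
$$

Since $\mathrm E_0\widetilde R\ge1-32\eta$, we get $\mathrm E_0(\widetilde R-1)^2\le C\eta$. The $L^1$ distance is thus at most $C\sqrt\eta$. ∎

**Lemma 2.** *Let $V\ge0$ be random, let $g$ be an independent standard Gaussian variable, and let $v>0$. If $|\mathrm P(\sqrt V|g|>t)-\mathrm P(\sqrt v|g|>t)|\le\epsilon$ for all $t$, then*

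$$
\mathrm E\min(1,|V/v-1|^2)\le C\epsilon,
$$

*with an absolute constant $C$.*

*Proof.* Put $W=(1+V/v)^{-1/2}$, $W_0=2^{-1/2}$ and $\psi(x)=x/\sqrt{2-x^2}$. Then $\psi(W)=(1+2V/v)^{-1/2}$. Integrating the hypothesis against the derivatives of $e^{-t^2/(2v)}$ and $e^{-t^2/v}$ gives

$$
|\mathrm EW-W_0|\le\epsilon,\qquad|\mathrm E\psi(W)-\psi(W_0)|\le\epsilon.
$$

The second derivative $\psi''(x)=6x(2-x^2)^{-5/2}$ is positive on $(0,1]$. Hence, on $[0,1]$,

$$
\psi(x)-\psi(W_0)-\psi'(W_0)(x-W_0)\ge c(x-W_0)^2.
$$

Thus $\mathrm E(W-W_0)^2\le C\epsilon$. Finally, $|W-W_0|\ge c\min(1,|V/v-1|)$. ∎

**Lemma 3.** *For every $(\pi,u)\in\mathcal V$ and every $v>0$,*

$$
d_S\big((1-\pi)\mathcal N(0,1)+\pi\mathcal N(0,1/u),\ \mathcal N(0,v)\big)>6L\sqrt{D/N}.
$$

*Proof.* Suppose that the distance is at most $\epsilon=6L\sqrt{D/N}$. Since $D/N\le\pi^\star(u)\le L^{-C_0}$, we have $\sqrt\epsilon=o(u_0)$ for large $C_0$.

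Apply Lemma 2. The atom $V=1$ has weight at least $1/2$, so $|1/v-1|\le C\sqrt\epsilon$. Hence $1/(uv)-1\ge u_0/2$, and the other atom gives $\pi\le C\epsilon u_0^{-2}$. If $u\ge1/2$, this contradicts $\pi\ge L^{C_0}\sqrt{D/N}$.

If $u<1/2$, take $t^2=2\log(N/D)$. The set $\{|x|>t\}$ has $\mathcal N(0,v)$-probability at most $e^{-t^2/(2v)}\le2D/N$. Its probability under the mixture is then at most $4\epsilon^2=144L^2D/N$. But this probability is at least

$$
\pi\,\mathrm P(|g|>t\sqrt u)\ge c\,\pi L^{-1/2}(D/N)^u\ge cL^{C_0-1/2}D/N,
$$

a contradiction. ∎

## Appendix B. Comparison of the marginal likelihoods

The next proposition separates the $r$ true components from the additional ones, whose marks form a list $\zeta$.

**Proposition 1.** *For every $\varepsilon>0$ there are a constant $C$, events $T$ and nonnegative functions $f_\zeta$ on the sphere with the properties below. The functions are indexed by lists of at most $D-r$ marks, and do not depend on the order of the list. Put*

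$$
g_j=\frac1{j!}\int_{(\mathcal V^c)^j}f_\zeta\,\mu^j(d\zeta)\quad(j\ge0),\qquad g_j=0\quad(j<0).
$$

*(i) The event $\Omega=T\cap\{f_\emptyset\ge q_0/C\}$ has $q_0$-probability at least $1-\varepsilon$.*

*(ii) For $0\le k\le D$, we have $g_{k-r}\le M_k\mathbf 1_T$ and $\|M_k\mathbf 1_T-g_{k-r}\|_1\le N^re^{-L^2}H^k/k!$.*

*(iii) $\|f_\zeta\|_1\le C$ for every $\zeta$.*

*(iv) Suppose that $w\ge w_0$, that all marks of $\zeta'$ lie in $\mathcal H_w$, and that the list $(\zeta,\zeta')$ has length at most $\min(D,L^2)-r$. Then $\|f_{\zeta,\zeta'}-f_\zeta\|_1\le CL^2e^{-w/32}$.*

### B.1 An invariant test

Fix a small $\epsilon_1>0$ depending on the $\lambda_k$, and then a small $\epsilon_0>0$ depending on $\epsilon_1$ and the $\lambda_k$. Put

$$
\epsilon_N=\min\big(\epsilon_0,\,3L\sqrt{D/N}\big).
$$

Take three disjoint blocks of $n=\lfloor N/3\rfloor$ columns, with uncentered sample covariances $S_1,S_2,S_3$. Let $\widehat F$ be the empirical measure of all $N$ columns. The event $T$ consists of three conditions, which involve a constant $t_0$.

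**(T1)** For some $s>0$ and some $\Sigma$ orthogonally conjugate to $s\Sigma_0$,

$$
d_S(\widehat F,\mathcal N(0,\Sigma))\le\epsilon_N,\qquad\|S_i-\Sigma\|\le\epsilon_0s\quad(i=1,3).
$$

**(T2)** Let $\hat p_1,\dots,\hat p_r$ be the leading unit eigenvectors of $S_1$, and $\hat v$ its largest eigenvalue. For $j=1,2$, let $\hat\varphi_{ij}$ be the average of $\cos(\sqrt{j/\hat v}\,\hat p_i^\top y)$ over the second block. For all $i\le r$,

$$
\hat\varphi_{i1}\ge1/2,\qquad\hat\varphi_{i2}-\hat\varphi_{i1}^2\le t_0/\sqrt n.
$$

**(T3)** Let $x_1\ge\dots\ge x_D$ be the eigenvalues of $S_3$, and let $\hat s=\sum_{i>r}x_i/(D-r)$. Let $\bar x_k$ be the ratio of the medians of $x_k$ and $\hat s$ under (4). For all $k\le r$,

$$
|x_k/\hat s-\bar x_k|\le t_0/\sqrt n.
$$

The event $T$ is invariant under rotation and scaling. We check that it is likely under (4), taking $\sigma_0=1$.

- Condition (T1) holds with probability tending to one, by (F1) and (F3).
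- Given the first block, the mean of $\hat\varphi_{i2}$ is the square of the mean of $\hat\varphi_{i1}$. The latter is at least $e^{-1/2}-o_P(1)$, and both averages fluctuate by $O_P(n^{-1/2})$.
- Both $\sqrt{x_k}$ and $\sqrt{\hat s}$ are $Cn^{-1/2}$-Lipschitz functions of a standard Gaussian matrix. For $\sqrt{\hat s}$, this holds because it is a normalized distance to the matrices of rank at most $r$. By (F3), $x_k/\hat s=\bar x_k+O_P(n^{-1/2})$ and $\bar x_k\to\lambda_k$.

We can therefore fix $t_0$ so that $T$ has probability at least $1-\varepsilon/3$.

Now consider $X\sim\mathrm P_\xi$ and a set $J$ of $r$ marked rows. Let $E_J$ be the event that, for some enumeration $k_1,\dots,k_r$ of $J$ and some $s\ge1-\epsilon_1$,

$$
\pi_{k_l}\ge\frac12,\quad\Big|\frac1{su_{k_l}}-\lambda_l\Big|\le\epsilon_1\quad(l\le r),\qquad
\Big\|\frac{S_i}{s}-I-\sum_{l\le r}(\lambda_l-1)e_{k_l}e_{k_l}^\top\Big\|\le\epsilon_1\quad(i=1,3). \tag{10}
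$$

Here the $e_k$ are the coordinate vectors. The events $E_J$ are disjoint, because on $E_J$ the set $J$ indexes the $r$ strictly largest diagonal entries of $S_1$. The definition of $E_J$ involves only the marks in $J$, and it is invariant under rotations of the other rows.

### B.2 Two lemmas

**Lemma 4.** *For every list $\xi$ of at most $D$ marks, $\mathrm P_\xi(T\setminus\bigcup_JE_J)\le e^{-L^2}$. If $\xi$ contains a visible mark, then $\mathrm P_\xi(T)\le e^{-L^2}$.*

*Proof.* The law of a Bernoulli$(\pi)$ vector conditioned to be nonzero is at most $5$ times the law of an unconditioned Bernoulli$(\pi\vee N^{-1})$ vector. For $\pi\ge1/N$, the factor $1/(1-e^{-1})$ suffices. For $\pi<1/N$, a vector with $m\ge1$ ones has probability at most $N^{-m}/(1-e^{-1})$ under the first law, and at least $N^{-m}/e$ under the second.

Consequently $\mathrm P_\xi\le5^DF^{\otimes N}$, where $F$ is a law on $\mathbb R^D$ with independent coordinates. Coordinate $k$ is centered Gaussian with a random variance $V_k$. For a marked row, $V_k=1/u_k$ with probability $\pi_k\vee N^{-1}$. In all other cases $V_k=1$.

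By (F1), $\mathrm P_\xi[d_S(\widehat F,F)>\epsilon_N]\le e^{-L^2}$. Indeed, if $\epsilon_N=\epsilon_0$, the prefactors are $e^{o(N)}$. Otherwise they are $e^{O(DL)}$, while $N\epsilon_N^2=9DL^2$.

Outside this exceptional event, (T1) implies $d_S(F,\mathcal N(0,\Sigma))\le2\epsilon_N$. Lemma 3, applied to each coordinate, then excludes visible marks. It remains to show that some $E_J$ occurs.

The law $F$ is invariant under every diagonal sign matrix $Q$. Hence $d_S(\mathcal N(0,Q\Sigma Q),\mathcal N(0,\Sigma))\le4\epsilon_0$. Applying Lemma 2 in every direction, with $V$ constant, gives $\|Q\Sigma Q-\Sigma\|\le Cs\sqrt{\epsilon_0}$. Averaging over $Q$ gives the same bound for the distance between $\Sigma$ and its diagonal. By Weyl's inequality, there are distinct indices $k_1,\dots,k_r$ such that

$$
\Big\|\frac\Sigma s-I-\sum_{l\le r}(\lambda_l-1)e_{k_l}e_{k_l}^\top\Big\|\le C\sqrt{\epsilon_0}.
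$$

Lemma 2 also gives $\mathrm E\min(1,|V_k/\Sigma_{kk}-1|^2)\le C\epsilon_0$ for every $k$. Choose an index different from all the $k_l$, which is possible since $D>r$. As $V_k\ge1$, we obtain $s\ge1-C\sqrt{\epsilon_0}$.

For $k=k_l$, it follows that $\Sigma_{kk}\ge(1+\lambda_r)/2$, and hence that $\mathrm P(V_k=1)\le C\epsilon_0$. So row $k$ is marked, $\pi_k\ge1/2$, and $|1/(u_k\Sigma_{kk})-1|\le C\sqrt{\epsilon_0}$. With (T1), these bounds give (10) when $\epsilon_0$ is small enough. ∎

Split $X$ into its first $r$ rows $A$, with marks $\vartheta=(\pi_k,u_k)_{k\le r}$, and its remaining rows $B$. Write $E=E_{\{1,\dots,r\}}$. For a fixed matrix $B$, define

$$
\Psi(B)=N^r\int\mathrm P_\vartheta\{A:(A,B)\in T\cap E\}\,\mu^r(d\vartheta).
$$

**Lemma 5.** *Let $B$ have independent rows, each either standard Gaussian or carrying an arbitrary mark. Then $\mathrm E\,\Psi(B)^2\le C$.*

*Proof.* For $r=0$ we have $\Psi\le1$, so let $r\ge1$. Only marks with $\pi_k\ge1/2$ contribute. At the cost of a constant factor, we drop the condition $z\ne0$ for the rows of $A$ and, by symmetry, take $k_l=l$ in (10).

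We also condition on the activation vectors of $B$. The columns of $X$ are then independent, and all bounds below are uniform in these vectors. For $i=1,3$, let $E^{(i)}$ be the event (10) with the covariance condition imposed on $S_i$ only.

*Step 1: the frequencies.* Put $\Delta=\max_{k\le r}(1-\pi_k)$. We claim that

$$
\mathrm P[E^{(1)}\text{ and (T2)}]\le Ce^{-cn\Delta^2}. \tag{11}
$$

Let $k$ attain the maximum, and condition on a first block in $E^{(1)}$. Write $\hat p_{ik}$ for coordinate $k$ of $\hat p_i$. The spectral decomposition of $S_1$ gives

$$
\lambda_r-\epsilon_1\le\frac{(S_1)_{kk}}s\le(\lambda_1+\epsilon_1)\sum_{i\le r}\hat p_{ik}^2+1+\epsilon_1.
$$

Hence $\hat p_{ik}^2\ge c$ for some $i\le r$. By (10), we also have $1/u_k-1\ge cs\ge c\hat v$.

Choose a column $l$ uniformly in the second block, and put

$$
W=\exp\Big\{-\frac1{2\hat v}\Big(1+\sum_{m\text{ marked}}z_{ml}\,(1/u_m-1)\,\hat p_{im}^2\Big)\Big\}.
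$$

The conditional mean of $\hat\varphi_{ij}$ is $\varphi_j=\mathrm EW^j$. Write $W=W'W''$, where $W'$ is the factor coming from $m=k$. The two factors are independent and $\mathrm EW''\ge\varphi_1$. Moreover, $W'=1$ with probability $\Delta\le1/2$, and otherwise $W'\le e^{-c}$. Therefore

$$
\varphi_2-\varphi_1^2=\mathrm{Var}\,W\ge(\mathrm EW'')^2\,\mathrm{Var}\,W'\ge c\,\varphi_1^2\Delta.
$$

Let $h=\max_{j=1,2}|\hat\varphi_{ij}-\varphi_j|$. If (T2) holds and $h\le1/4$, then $\varphi_1\ge1/4$ and $\varphi_2-\varphi_1^2\le t_0/\sqrt n+3h$. So (T2) always forces $h\ge c\Delta-t_0/\sqrt n$. Hoeffding's inequality gives (11).

*Step 2: the scales.* We claim that, for every value of the third block $B_3$ and all $\pi_k\ge1/2$,

$$
\int\mathrm P[E^{(3)}\text{ and (T3)}\mid B_3]\,G^r(du)\le Cn^{-r/2}. \tag{12}
$$

Put

$$
s_B=\frac{\|B_3\|_F^2}{n(D-r)},\qquad a=\frac{A_3}{\sqrt{ns_B}},\qquad b=\frac{B_3}{\sqrt{ns_B}}.
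$$

On $E^{(3)}$ we have $|s_B/s-1|\le\epsilon_1$, and hence $\|S_3/s_B-\Sigma_0\|\le C\epsilon_1$. We may assume that $\|b\|^2\le1+C\epsilon_1$ and $1\le1/(u_ks_B)\le2\lambda_1$ for all $k$, since otherwise the event is empty. The entries of $\sqrt n\,a$ are then independent, centered and uniformly sub-Gaussian. In row $k$ their variance is

$$
v_k=(1-\pi_k+\pi_k/u_k)/s_B.
$$

Below, $R$ denotes a nonnegative random variable, possibly different at each occurrence. Its conditional moments of each order are bounded uniformly in $N$, $B_3$ and $\vartheta$.

Work on the event in (12), and put $y_k=x_k/s_B$. The $r$ leading eigenvalues of $\mathrm{diag}(aa^\top,bb^\top)$ are those of $aa^\top$. Weyl's inequality and (F2) give

$$
\Big|\frac{\hat s}{s_B}-1\Big|=\frac{|\mathrm{tr}(aa^\top)-\sum_{k\le r}y_k|}{D-r}\le\frac{r\|ab^\top\|_F}{D-r}\le\frac R{\sqrt n}.
$$

Condition (T3) therefore implies $|y_k-\bar x_k|\le R/\sqrt n$ for $k\le r$.

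We now use the eigenvalue equation for a finite rank perturbation, as in Benaych-Georges and Nadakuditi (2012). On the half-line $y\ge(1+\lambda_r)/2$, which contains $y_k$ and $\bar x_k$, the matrix $Q(y)=(yI-b^\top b)^{-1}$ is positive definite, uniformly bounded and uniformly Lipschitz.

The matrices $a^\top a+b^\top b-yI$ and $Q(y)^{1/2}a^\top aQ(y)^{1/2}-I$ are congruent. At $y=y_k$, the $k$th largest eigenvalue of the first is zero. By Sylvester's law of inertia, the $k$th largest eigenvalue of $aQ(y_k)a^\top$ equals $1$. Since $\|a\|\le C$ on the event, that of $aQ(\bar x_k)a^\top$ is within $R/\sqrt n$ of $1$.

The number $\tau_k=n^{-1}\mathrm{tr}\,Q(\bar x_k)$ lies in $[c,C]$ and depends only on $B_3$. By (F2),

$$
\|aQ(\bar x_k)a^\top-\tau_k\,\mathrm{diag}(v_1,\dots,v_r)\|\le R/\sqrt n.
$$

So the $k$th largest of $v_1,\dots,v_r$ is within $R/\sqrt n$ of $1/\tau_k$, for each $k$. Markov's inequality with the moment of order $2r$ bounds the probability in (12) by

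$$
C\prod_{k\le r}\Big(1+\sqrt n\,\min_{l\le r}|v_k-1/\tau_l|\Big)^{-2}.
$$

Under $G$, the variable $\log u_k$ has a bounded density. On the range considered, $|dv_k/d\log u_k|=\pi_k/(u_ks_B)\ge1/2$. Changing variables to $v_k$ and integrating proves (12).

*Step 3: combination.* Let $\psi'_\vartheta$ be the probability of the event in (11) given the first two blocks of $B$. Let $\psi''_\vartheta$ be the conditional probability in (12). By independence of the blocks,

$$
\Psi(B)\le CN^r\int\psi'_\vartheta\,\psi''_\vartheta\,\mu^r(d\vartheta).
$$

We have $\mathrm E(\psi'_\vartheta)^2\le\mathrm E\psi'_\vartheta$, and $\mu\le2\,d\pi\,G(du)$ on $\{\pi\ge1/2\}$. Minkowski's inequality, (11) and (12) give

$$
\big(\mathrm E[\Psi(B)^2\mid B_3]\big)^{1/2}\le CN^rn^{-r/2}\int_{[1/2,1]^r}e^{-cn\Delta^2}d\pi\le C.
$$

This proves the lemma. ∎

### B.3 Proof of Proposition 1

Restrict $\mathrm P_{\vartheta,\zeta}$ to $T\cap E$, and let $q^E_{\vartheta,\zeta}$ be the density of the image of this measure under $X\mapsto PX/\|X\|_F$, with $P$ uniform. Define

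$$
f_\zeta=\frac{N^r}{r!}\int q^E_{\vartheta,\zeta}\,\mu^r(d\vartheta).
$$

*Property (iii).* We have $\|f_\zeta\|_1=\mathrm E\Psi(B)/r!$, which is bounded by Lemma 5.

*Property (ii).* For a list $\xi$ of $k$ marks, consider

$$
\mathbf 1_T-\sum_J\mathbf 1_{T\cap E_J}\,\mathbf 1\{\text{no mark outside $J$ is visible}\}.
$$

This function is nonnegative because the $E_J$ are disjoint. Its $\mathrm P_\xi$-mean is at most $e^{-L^2}$ by Lemma 4. Take images on the sphere and integrate against $N^r\mu^k(d\xi)/k!$. The first term yields $M_k\mathbf 1_T$. By symmetry, the $\binom kr$ terms of the sum together yield $g_{k-r}$.

*Property (iv).* Let $\bar{\mathrm P}_\zeta$ be the law of $B$, with marks $\zeta$, after a uniform rotation of its $D-r$ rows. Such a rotation changes neither $T\cap E$, nor $\Psi$, nor the image on the sphere. The Cauchy–Schwarz inequality and Lemma 5 give, for any two lists $\zeta$ and $\tilde\zeta$,

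$$
\|f_{\tilde\zeta}-f_\zeta\|_1\le\int\Psi\,d|\bar{\mathrm P}_{\tilde\zeta}-\bar{\mathrm P}_\zeta|\le C\|\bar{\mathrm P}_{\tilde\zeta}-\bar{\mathrm P}_\zeta\|_1^{1/2}.
$$

Suppose that $\tilde\zeta$ is obtained by appending one mark of $\mathcal H_w$, carried by row $k\le\min(D,L^2)$ of $X$. We may first rotate the last $d=D-k+1$ rows uniformly, which changes neither averaged law. Since $d\ge D/k\ge D/L^2$, Lemma 1 bounds the right side by $Ce^{-w/32}$. Appending the marks of $\zeta'$ one at a time proves (iv).

*Property (i).* For a small $\eta>0$, let $\Theta$ be the set of $\vartheta$ such that $1-\pi_k\le\eta/\sqrt N$ and $|u_k-1/\lambda_k|\le\eta/\sqrt N$ for all $k\le r$. Then $\mu^r(\Theta)\ge c\eta^{2r}N^{-r}$.

Write $\phi_v$ for the $\mathcal N(0,v)$ density and $\chi^2(f,f')=\int(f-f')^2/f'$. On $\Theta$,

$$
\chi^2\big(\phi_{\lambda_k},(1-\pi_k)\phi_1+\pi_k\phi_{1/u_k}\big)
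\le4\chi^2(\phi_{\lambda_k},\phi_{1/u_k})+4(1-\pi_k)^2\chi^2(\phi_1,\phi_{1/u_k})\le\frac{C\eta^2}N,
$$

where $C$ depends only on the $\lambda_k$. This bounds the Kullback–Leibler divergence of each entry. The conditioning on $z\ne0$ has an exponentially small effect, so Pinsker's inequality gives $\|q_\vartheta-q_0\|_1\le C\eta+o(1)$ uniformly on $\Theta$.

The $\mu^r$-average $\bar q$ of $q_\vartheta$ over $\Theta$ obeys the same bound. For small $\eta$, the event $\{\bar q\ge q_0/2\}$ thus has probability at least $1-\varepsilon/3$. On this event $M_r\ge c\eta^{2r}q_0$. By (ii) and Markov's inequality, $(M_r\mathbf 1_T-f_\emptyset)/q_0\to0$ in probability. Since $T$ has probability at least $1-\varepsilon/3$, property (i) follows. ∎

## Appendix C. Limit law for a fixed IBP parameter

Markov's inequality and Proposition 1(i) give, for any functions $h_N$ on the sphere,

$$
h_N/f_\emptyset=O_P(\|h_N\|_1)\quad\text{on }\Omega. \tag{13}
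$$

Since $\varepsilon$ is arbitrary, it suffices to prove each probabilistic statement on $\Omega$.

### C.1 Posterior odds

Fix $j\ge0$. Put $\Lambda_-=\mu(\mathcal H_{w_0})$ and $\Lambda_+=\mu(\mathcal V^c)$. Split the integral defining $g_j$ according to whether all marks lie in $\mathcal H_{w_0}$. Properties (iii) and (iv), together with (8) and $C_0\ge96$, give

$$
\Big\|g_j-\frac{\Lambda_-^j}{j!}f_\emptyset\Big\|_1\le\frac C{j!}\Big(\Lambda_+^j-\Lambda_-^j+\frac{\Lambda_-^j}L\Big)=O\Big(\frac{\Lambda^j\log L}L\Big).
$$

By (ii) and (13),

$$
\frac{M_{r+j}}{M_r}=\frac{\Lambda^j}{j!}\Big(1+O_P\Big(\frac{\log L}L\Big)\Big),\qquad
\frac{M_k}{M_r}=O_P(e^{-L^2/2})\quad(k<r). \tag{14}
$$

This proves (7).

### C.2 Proof of the total variation limit

Put $j_*=\min(D,\lfloor L^2\rfloor)-r$, and define

$$
\Phi(x)=\sum_{j=0}^{j_*}\frac{(\alpha x)^j}{j!},\qquad\Phi_0=\Phi(\Lambda_-)\ge1.
$$

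Since $\Phi(x+y)\le e^{\alpha y}\Phi(x)$ for $x,y\ge0$, (8) gives $\Phi(\Lambda_+)\le L^C\Phi_0$.

On $T$, the posterior law of $K-r$ is proportional to the weights $\alpha^jM_{r+j}\mathbf 1_T$. Keeping only hidden marks and using (ii), (iv) and (13), we see that their sum is at least $\Phi_0f_\emptyset(1-o_P(1))$ on $\Omega$. By (13), changing the weights by functions of total $L^1$ norm $o(\Phi_0)$ therefore changes the normalized law by $o_P(1)$ in total variation. We make three such changes.

1. Replace $M_{r+j}\mathbf 1_T$ by $g_j$, and delete the terms with $j>j_*$. By (ii) and (iii), the cost is at most
$$
\alpha^{-r}N^re^{\alpha H-L^2}+C\sum_{j>\lfloor L^2\rfloor-r}\frac{(\alpha H)^j}{j!}=o(1).
$$

2. Put $w_1=L^{1/4}$ and $\mathcal B=\mathcal V^c\setminus\mathcal H_{w_1}$, so that $\mu(\mathcal B)=O(L^{1/4})$ by (8). Expand
$$
g_j=\sum_{i=0}^j\frac1{i!\,(j-i)!}\int_{\mathcal B^i}\int_{\mathcal H_{w_1}^{j-i}}f_{\zeta,\zeta'}\,\mu^{j-i}(d\zeta')\,\mu^i(d\zeta),
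$$
and replace $f_{\zeta,\zeta'}$ by $f_\zeta$. By (iv), the cost is at most $CL^2e^{-w_1/32}\Phi(\Lambda_+)=o(\Phi_0)$.

3. Delete the terms with $i>L^{1/3}$. By (iii) and $\mu(\mathcal H_{w_1})\le\Lambda_-$, the cost is at most
$$
C\Phi_0\sum_{i>L^{1/3}}\frac{(\alpha\mu(\mathcal B))^i}{i!}=o(\Phi_0).
$$

Put $x=\alpha\Lambda\asymp L$ and $x'=\alpha\mu(\mathcal H_{w_1})=x+O(L^{1/4})$. The remaining weights define a mixture, with data-dependent coefficients, of the laws $i+\mathcal P(x')$ conditioned to be at most $j_*$. Here $i\le\min(L^{1/3},j_*)$.

We show that, for every sequence of such $i$, this law is $o(1)$-close to $\mathcal P(x)$ conditioned to be at most $j_*$. The ratios of the mass at $j$ to the mass at $j-1$ are $x'/(j-i)$ and $x/j$ respectively. Passing to subsequences, we may assume that either $j_*=o(x)$ or $j_*\ge cx$.

In the first case all these ratios tend uniformly to infinity, so both laws concentrate at $j_*$.

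In the second case, put $j_0=\min(j_*,\lfloor x\rfloor)$. Beyond distance $\sqrt x$ from $j_0$, each step away from $j_0$ multiplies either mass function by at most $1-1/(2\sqrt x)$. For fixed $t>1$, both laws thus put mass $O(e^{-t/2})$ outside the window $|j-j_0|\le t\sqrt x$. Inside the window, their successive ratios agree up to a factor $1+O(L^{-2/3})$. The quotient of the two mass functions is therefore constant there, up to a factor $1+O(tL^{-1/6})$. Letting $N\to\infty$ and then $t\to\infty$ proves the claim.

Finally, $\mathcal P(x)$ gives vanishing mass to values above $\lfloor L^2\rfloor-r$. We may thus replace $j_*$ by $D-r$ in the conditioning. This completes the proof of Theorem 1. ∎

### C.3 Proof of Corollary 1

For $r\le k<D$, (14) shows that the odds of $K=k+1$ against $K=k$ tend to infinity. The values $k<r$ are negligible, also by (14). This proves (a).

For fixed $D$, the odds of $D-1$ against $D$ are $(D-r)(1+o_P(1))/(\alpha\beta L)$. The smaller values contribute $O_P(L^{-2})$. This proves (d).

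Under the conditioned Poisson law, the mass at $D-r-i$ divided by the mass at $D-r$ equals

$$
\prod_{l=0}^{i-1}\frac{D-r-l}{\alpha\Lambda}.
$$

We have $\Lambda\sim\beta L$ when $\kappa<\infty$, and $\Lambda\le L$ in all cases. For fixed $i\ge1$, the product therefore tends to $(\kappa/(\alpha\beta))^i$. If $\kappa<\alpha\beta$, dominated convergence shows that the sum over $i\ge0$ tends to $(1-\kappa/(\alpha\beta))^{-1}$. Otherwise the sum tends to infinity. This proves (b).

If $\kappa>\alpha\beta$, the conditioning event has Poisson probability tending to one. Then (c) is the central limit theorem for the Poisson law. ∎

## Appendix D. Marginalized or decreasing IBP parameter

### D.1 Proof of Theorem 2

We have $\Lambda/H\to\rho$. By (5) and (14), for each fixed $j$ with $r+j\le D$,

$$
\frac{\mathrm P[K=r+j\mid Y]}{\mathrm P[K=r\mid Y]}\to\frac{\Gamma(\nu+j)}{\Gamma(\nu)\,j!}\rho^j,\qquad
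\frac{\mathrm P[K<r\mid Y]}{\mathrm P[K=r\mid Y]}\to0 \tag{15}
$$

in probability. If $\gamma=1$, then $D\to\infty$, $\rho=1$, and the limits in (15) have an infinite sum. This proves (b).

Let $\gamma<1$. In the weights $(\omega_k/\omega_r)M_k\mathbf 1_T$, replace $M_k\mathbf 1_T$ by $g_{k-r}$. By (ii), the total $L^1$ error is at most

$$
CN^re^{-L^2}(H+b_\alpha)^r\sum_{k\le D}\frac{\Gamma(k+a_\alpha)}{k!}\le N^Ce^{-L^2},
$$

where $k=0$ is omitted if $a_\alpha=0$. By (iii) and (8), for all $j\ge0$,

$$
\frac{\omega_{r+j}}{\omega_r}\|g_j\|_1\le C\,\frac{\Gamma(\nu+j)}{j!}\Big(\frac{1+\rho}2\Big)^j.
$$

This bound is summable and does not depend on $N$. Since $M_r\ge f_\emptyset$, (13) shows that the posterior of $K-r$ is tight in probability. Together with (15), this proves (a).

The successive ratios of the limiting weights are $\rho(\nu+j)/(j+1)\le\rho\max(\nu,1)$. If $\rho<1$ and $\nu\rho<1$, they are bounded by a constant below one, so (a) gives $\widehat K_{\mathrm{mMAP}}=r$ with probability tending to one. If $\nu\rho>1$, then (15) shows that, with probability tending to one, $r+1$ has more posterior mass than every $k\le r$. This proves (c). ∎

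### D.2 Proof of Theorem 3

By (14), the odds of $K=r+1$ against $K=r$ are $\alpha_N\Lambda(1+o_P(1))$. Since $\Lambda\ge\beta L$, consistency requires $\alpha_NL\to0$.

Conversely, suppose that $\alpha_NL\to0$. Properties (ii) and (iii) give

$$
\sum_{k\ne r}\alpha_N^{k-r}\|M_k\mathbf 1_T\|_1\le C(e^{\alpha_NH}-1)+\alpha_N^{-r}N^re^{\alpha_NH-L^2}\to0.
$$

Since $M_r\ge f_\emptyset$, (13) shows that the odds of $K\ne r$ against $K=r$ tend to zero in probability. ∎
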